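# The Price of Anchoring on Median Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tu and Goel [TG26] prove that linear anchoring never hurts the long-run outcome of sequential deliberation on the line. The stationary distortion weakly decreases with the anchoring strength $\lambda$ and is at most $\frac{1+\sqrt2}{2}$. They ask for an extension to median graphs, where the anchored stance is no longer unique.

We show that no choice of stances extends these guarantees, under two assumptions. A stance is a vertex lying, up to rounding, a $1-\lambda$ fraction of the way along a shortest path from the current outcome to the bliss point. The two participants form their stances independently, without knowing the population. For $\lambda$ close to $1$, we construct a median graph on which *every* such rule, deterministic or randomized, has stationary distortion $\Omega((1-\lambda)^{-1/16})$ for some population. Unanchored deliberation is nearly optimal for the same population.

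For two classes of rules, we determine the exponent. The worst-case distortion of every deterministic rule on large hypercubes lies between $\frac{1}{1-\lambda}-o(1)$ and $\frac{1+\sqrt2}{2(1-\lambda)}$. The upper bound holds for all rules and is tight. Among rules that respect the symmetries of the graph, the best worst-case distortion is $(1-\lambda)^{-1/2}$ up to a logarithmic factor.

## 1 Introduction

In sequential deliberation, random pairs of participants take turns revising a collective outcome. Fain et al. [FGMS17] show that this process has stationary distortion at most $\rho:=\frac{1+\sqrt2}{2}$ on every median graph. This class includes trees, grids, and hypercubes.

Tu and Goel [TG26] add an anchoring bias: each participant asks for only a $1-\lambda$ fraction of the change she wants. On the line, this slows the process but can only lower its stationary social cost. They leave median graphs open and identify the choice of interpolation as the main difficulty.

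In this paper, we show that the difficulty is inherent. When a decision consists of indivisible edits, an anchored participant must choose *which* edits to request. Two participants who agree on almost everything may request nothing in common.

**Example 1.1.** A committee writes a charter, starting from a blank page. Every member wants the same nine clauses, together with one personal clause. With $\lambda=0.9$, each member requests a single clause. If everyone requests her personal clause, no two members agree, and the page stays blank at ten times the optimal cost.

One might hope that a better choice of clause, or a random choice, avoids such losses. We prove that no rule keeps them bounded as $\lambda\to1$.

### 1.1 Our model: anchoring on a median graph

The decision space is the vertex set of a finite median graph, with shortest-path distance $d$. Any three vertices have a unique *median*, which lies on a shortest path between each two of them.

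We use the process of [TG26]. In round $t$, bliss points $U,V$ are drawn independently from a population distribution $G$. The two participants form stances $\widetilde U,\widetilde V$ and bargain with $O_{t-1}$ as the disagreement alternative. By [FGMS17, Lemma 1], Nash bargaining with ties broken toward $O_{t-1}$ gives
$$O_t=\operatorname{Med}(\widetilde U,\widetilde V,O_{t-1}).$$

### 1.2 Analytical assumptions

**Anchoring rules.** Fix $0\le\lambda<1$ and write $\tau=1-\lambda$. An *anchoring rule* assigns to each bliss point $u$ and current outcome $x$ a possibly random vertex $\tilde u$ on a shortest path from $x$ to $u$, such that
$$\lfloor \tau d(x,u)\rfloor\le d(x,\tilde u)\le\lceil \tau d(x,u)\rceil,\qquad \mathbb E\,d(x,\tilde u)\ge \tau d(x,u). \tag{1}$$
This is the linear rule of [TG26] with rounding. We call $d(x,\tilde u)$ the participant's *budget*.

A rule may depend arbitrarily on the graph, on $u$, and on $x$, but not on $G$. Each stance uses fresh independent randomness. A rule is *neutral* if it commutes, in distribution, with all automorphisms of the graph.

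**Stationary distortion.** Let $u$ be in the support of $G$. From any $x\ne u$, two participants at $u$ move the outcome closer to $u$ with positive probability. Thus $u$ is reachable from every state, and it has a self-loop. The chain therefore converges from every start to a unique stationary distribution $\pi$.

With $\mathsf{SC}(x)=\mathbb E\,d(x,U)$, the *distortion* is $\mathbb E_{X\sim\pi}\mathsf{SC}(X)/\min_o\mathsf{SC}(o)$. We assume that $G$ is not a point mass.

### 1.3 Our results

**Arbitrary rules.** For small $\tau$, there is a median graph on which every rule has distortion $\Omega(\tau^{-1/16})$ for some population (Theorem 2.1). The unanchored distortion of that population is $1+O(\tau^{1/16})$. Hence both the constant bound and the monotonicity theorem of [TG26] fail, whichever rule is chosen.

The main obstacle is that a rule can use the current outcome as a shared random seed. We limit this ability with Ramsey's theorem and a maximal inequality.

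**Deterministic rules.** On a sufficiently large hypercube, every deterministic rule has distortion at least $1/\tau-\varepsilon$ for some population (Theorem 3.1). Conversely, every rule on every median graph has distortion at most $\rho/\tau$ (Theorem 3.2). This constant is tight for the rule that requests edits in a fixed order (Lemma 3.3).

**Neutral rules.** For small $\tau$, a single population with three bliss points forces distortion $\Omega(\tau^{-1/2}\log^{-1/4}(1/\tau))$ on all neutral rules (Theorem 4.1). We construct a neutral randomized rule with distortion at most $1+\frac{1}{2\sqrt\tau}$ on every median graph (Theorem 4.2).

### 1.4 Further related work

**Sequential deliberation.** The closest works are [TG26] and [FGMS17]. Fain et al. prove constant lower bounds for restricted mechanisms, such as $9/8$ when the outcome must lie between two bliss points. Our upper bounds build on their coordinatewise analysis, although under anchoring a single coordinate need not be a Markov chain.

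**Interpolation.** Haettel, Hoda, and Petyt [HHP23] construct canonical $\ell_1$ geodesics in the cube complex of a median graph. These geodesics can avoid the vertices. Our lower bounds do not cover such fractional stances.

**Coordination.** With shared randomness, two parties holding similar sets can usually select the same element [Bro97, BGH+20]. Our participants share only the current outcome.

**Techniques.** The use of Ramsey's theorem to obtain order invariance follows Yao [Yao81] and Naor and Stockmeyer [NS95]. Chen et al. [CRSS14] use Ramsey theory for rendezvous lower bounds. Our maximal inequality adapts the dyadic method of Rademacher and Menshov; see [KMT18] for a two-parameter version. The use of rare events to select a long-run state is familiar from stochastic stability [You93].

### 1.5 Notation

Let $Q_n$ be the hypercube of subsets of $[n]$. Every median graph embeds isometrically in a hypercube, where the median becomes coordinatewise majority [FGMS17, Section 2]. We therefore treat vertices as sets.

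A participant *wants* the edits $x\triangle u$ and *requests* the edits $x\triangle\tilde u$. A round performs exactly the edits that both participants request. A *tail* is a pendant path, and attaching one preserves the median property. Logarithms are natural.

The following benchmark comes from the calculation in [FGMS17, Theorem 1].

**Lemma 1.2.** *Suppose that a vertex $o$ satisfies $q_h:=\Pr(h\in U\triangle o)\le\eta\le\frac12$ for every coordinate $h$. Then the unanchored distortion is at most $1/(1-\eta)$.*

*Proof.* The vertex $o$ is optimal, with cost $\sum_hq_h$. When $\lambda=0$, coordinate $h$ leaves its value in $o$ with probability $q_h^2$ and returns with probability $(1-q_h)^2$. Its stationary cost is $\frac{q_h(1-q_h)}{q_h^2+(1-q_h)^2}\le\frac{q_h}{1-\eta}$. ∎

## 2 A lower bound for every rule

We first state the theorem and the inequality behind it, and then give the construction.

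**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\tau$, some finite median graph has the following property. For every anchoring rule, there is a population with distortion at least $c\,\tau^{-1/16}$ and unanchored distortion $1+O(\tau^{1/16})$.*

Most participants in the construction want nearly the same edits, but each can request at most one. We make it hard for them to agree on the first eleven edits. A small minority can then undo their progress. For this, we must control the rule simultaneously at all outcomes obtained by making at most ten of the commonly wanted edits.

For $y\in\mathbb R^m$ and $H\subseteq[m]$, let $y^H\in\mathbb R^{m+|H|}$ be obtained by replacing each entry $y_h$ with $h\in H$ by the two entries $1,1$. We identify a function on $\{\pm1\}^{r}$ with its multilinear extension $f(w)=\sum_{P\subseteq[r]}\hat f(P)\prod_{a\in P}w_a$.

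**Lemma 2.2.** *Let $z\ge0$ and $m\ge\max\{z,2\}$ be integers, and let $0<\delta\le\frac12$. Let $Y_1,\dots,Y_m$ be independent, with $\mathbb EY_i=0$ and $\mathbb EY_i^2\le1-\delta$. Every multilinear $f$ in $m+z$ variables satisfies*
$$\mathbb E\max_{|H|=z}f(Y^H)^2\le C_z\Big(\frac{\log^2m}{\delta}\Big)^z\sum_P\hat f(P)^2,$$
*where $C_z$ depends only on $z$.*

The proof is in Appendix A.

**Proof of Theorem 2.1.** Set
$$m=\lfloor1/\tau\rfloor-1,\qquad \delta=m^{-1/16},\qquad N=m^4,\qquad L=\lceil2m/\tau\rceil.$$
The graph is $Q_n$ with a tail of length $L$ at every vertex, where $n$ is sufficiently large in terms of $m$. Fix any rule. All implied constants below are absolute.

**Step 1: order invariance.** Call a pair $x\subseteq u\subseteq[n]$ *small* if $|u|\le2m$ and $|u\setminus x|\le m$. For a small pair, the budget is at most one. Let $\phi(x,u,e)$ be the probability of requesting $e\in u\setminus x$, rounded down to a multiple of $1/m$.

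Color each $u$ by the table of all values $\phi(x,u,e)$, describing $x$ and $e$ by their ranks in $u$. The number of colors depends only on $m$. Apply Ramsey's theorem once for each size $|u|\le2m$. This gives a set $Z\subseteq[n]$ of size $mN+m-1$ whose subsets of any one size at most $2m$ all have the same color.

A set $x\subseteq Z$ of size $m+z-1$ divides the rest of $Z$ into $m+z$ consecutive *gaps*, some possibly empty. Suppose that $(x,u)$ is small, $u\subseteq Z$, and $u$ has at most one element in each gap. Define its *view* $w\in\{\pm1\}^{m+z}$ by setting $w_a=-1$ exactly when $u$ has an element in gap $a$.

The view determines $|u|$ and the ranks of $x$ in $u$. Hence the value of $\phi$ for the element in gap $a$ is a function $f_{z,a}(w)$. Set $f_{z,a}(w)=0$ if $w_a=1$ or if $w$ is not such a view. These functions are nonnegative and $\sum_af_{z,a}\le1$. Parseval's identity gives
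$$\sum_a\sum_P\hat f_{z,a}(P)^2\le1. \tag{2}$$

**Step 2: choosing the common edits.** Let $\Xi\subseteq[m]$ contain each index independently with probability $\frac{1-\delta}2$. Put $Y_i=-1$ for $i\in\Xi$, and $Y_i=\frac{1-\delta}{1+\delta}$ otherwise. Then $\mathbb EY_i=0$ and $\mathbb EY_i^2=\frac{1-\delta}{1+\delta}$.

For $0\le z\le10$, call $(z,a)$ *heavy* if
$$\max_{|H|=z}f_{z,a}(Y^H)>\varepsilon_z:=(\log m)^z\,\delta^{-(z+1)/2}\,m^{-1/2}.$$
By Lemma 2.2, Equation (2), and Markov's inequality, the expected number of heavy pairs is $O(\delta m)$. Also $|\Xi|\ge0.4m$ with probability $1-o(1)$. We can therefore fix $\Xi$ with $|\Xi|\ge0.4m$ and $O(\delta m)$ heavy pairs.

Let $S$ consist of those $i\in\Xi$ for which no heavy pair $(z,a)$ has $i\le a\le i+z$. Each heavy pair excludes at most eleven indices. Thus, for large $m$,
$$|\Xi\setminus S|=O(\delta m),\qquad |S|\ge m/3.$$

**Step 3: the population.** Divide $Z$ into $m$ consecutive blocks of size $N$, separated by $m-1$ single elements. Let $x_0$ be the set of separators. Fix an element $s_i$ in block $i$, and write $x_H=x_0\cup\{s_i:i\in H\}$. There are three kinds of participants.

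- *Guards* have mass $\delta$ and lie at depth $\lceil11/\tau\rceil$ on the tail at $x_0$.
- *Distant guards* have mass $\delta/m$ and lie at depth $L$ on that tail.
- *Ordinary participants* have the remaining mass. Their bliss point is $x_S$ with some elements added, independently across blocks. Each block in $\Xi\setminus S$ contributes one uniformly random element. Each block outside $\Xi$ does so with probability $\frac{\delta}{1+\delta}$.

The social cost of $x_S$ is at most
$$|\Xi\setminus S|+\delta m+\delta\big(m+\lceil11/\tau\rceil\big)+\frac\delta m(m+L)=O(\delta m). \tag{3}$$
Lemma 1.2, with $o=x_S$ and $\eta=2\delta$, gives the claim about unanchored distortion.

**Step 4: agreement is rare.** Suppose that the outcome is $x_H$, where $H\subseteq S$ and $|H|=z\le10$. For an ordinary participant, set $\omega_i=-1$ if her bliss point meets block $i$, and $\omega_i=1$ otherwise. The $\omega_i$ are independent with means $Y_i$, regardless of the choice of $S\subseteq\Xi$.

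Each $s_i$ with $i\in H$ splits its block into two unoccupied gaps, so her view is $\omega^H$. By multilinearity, $\mathbb Ef_{z,a}(\omega^H)=f_{z,a}(Y^H)$.

For $i\in S\setminus H$, the element $s_i$ lies in a gap $a\in[i,i+z]$, so $(z,a)$ is not heavy. She therefore requests $s_i$ with probability $p_i\le\varepsilon_z+1/m\le2\varepsilon_z$. Note that $\sum_ip_i\le1$.

Let $\mathcal R$ consist of $x_0$ and its tail. The transitions from $x_H$ are as follows.

- Two ordinary participants add some $s_i$ with $i\in S\setminus H$ with probability $\sum_ip_i^2\le2\varepsilon_z$. They add some other element with probability at most $m/N$, since it must belong to both bliss points. Otherwise, they change nothing.
- An ordinary participant and a guard of either kind want disjoint edits, so they change nothing.
- Two guards of either kind have stances in $\mathcal R$, so the next outcome is in $\mathcal R$. Such a pair is drawn with probability at least $\delta^2$.

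**Step 5: the stationary distribution.** Let
$$\mathcal C=\{x\notin\mathcal R:\ 11\le d(x,x_0)\le2m\}.$$
Every ordinary bliss point is at distance between $m/3$ and $m$ from $x_0$. It is therefore at distance at least $m/3-11$ from every vertex outside $\mathcal C$. By (3), it suffices to prove that $\pi(\mathcal C)=o(1)$.

For $z\le10$, let $e_z$ be the largest probability, over starting points $x_H$ with $H\subseteq S$ and $|H|=z$, that the next visit to $\mathcal R\cup\mathcal C$ is in $\mathcal C$. Put $e_{11}=1$. Step 4 gives
$$e_0\le2\varepsilon_0e_1+\frac mN,\qquad e_z\le\frac{2\varepsilon_ze_{z+1}+m/N}{\delta^2}\quad(1\le z\le10).$$
For large $m$, we have $2\varepsilon_z\le\delta^2$ for all $z\le10$. Hence
$$e_0\le2^{11}\delta^{-20}\prod_{z=0}^{10}\varepsilon_z+\frac{11m}{N\delta^2}
=2^{11}(\log m)^{55}\delta^{-53}m^{-11/2}+\frac{11m}{N\delta^2}.$$

From depth $\ell\ge1$ on the tail, the next outcome remains in $\mathcal R$. Indeed, $\tau(m+\ell)\le\tau(m+1)\ell\le\ell$, so even the ordinary stances lie in $\mathcal R$. From any point of $\mathcal C$, two distant guards have budgets at least $2m$ and move the outcome into $\mathcal R$ in one round.

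The chain observed only during its visits to $\mathcal R\cup\mathcal C$ has stationary distribution proportional to $\pi$. Its flows between $\mathcal R$ and $\mathcal C$ balance, so $\pi(\mathcal C)(\delta/m)^2\le e_0$. Substituting the parameters,
$$\pi(\mathcal C)=O\big((\log m)^{55}m^{-1/16}+m^{-3/4}\big)=o(1).$$
The distortion is therefore $\Omega(1/\delta)=\Omega(\tau^{-1/16})$. ∎

## 3 Deterministic rules

For deterministic rules, the deadlock of Example 1.1 can always be arranged. It is also the worst possible behavior, up to the factor $\rho$.

**Theorem 3.1.** *Let $0<\lambda<1$ and $\varepsilon>0$. For all sufficiently large $n$, every deterministic anchoring rule on $Q_n$ has a population with distortion at least $1/\tau-\varepsilon$ and unanchored distortion at most $1+\varepsilon$.*

**Theorem 3.2.** *For every finite median graph, every population, and every deterministic or randomized anchoring rule, the distortion is at most $\rho/\tau$.*

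The *lexicographic rule* on $Q_n$ requests the first $\lceil\tau d(x,u)\rceil$ elements of $x\triangle u$.

**Lemma 3.3.** *For every $0\le\lambda<1$, the supremum of the distortion of the lexicographic rule, over all hypercubes and populations, is exactly $\rho/\tau$.*

We prove the two theorems here and the lemma in Appendix B.

**Proof of Theorem 3.1.** Take $k$ large enough that $j:=\lceil\tau k\rceil<k$. Use $kN$ of the coordinates, arranged as $[k]\times[N]$. For $a\in[N]^k$, let $u_a=\{(i,a_i):i\in[k]\}$. At the outcome $\emptyset$, a participant at $u_a$ requests her elements in a set $I(a)$ of $j$ rows.

Classify the vectors $a$ by $I(a)$ and by their entries outside $I(a)$. There are at most $2^kN^{k-j}$ classes, so some class $F$ has at least $N^j/2^k$ members. The bliss points in this class share a set $S$ of $k-j$ elements, none of which they request at $\emptyset$.

Put mass $\eta\le\frac12$ at $\emptyset$, and spread the rest uniformly over $\{u_a:a\in F\}$. Each $h\notin S$ belongs to $U$ with probability at most $N^{j-1}/|F|\le2^k/N$. These probabilities sum to at most $k$, so
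$$\mathbb E|(U\cap V)\setminus S|\le\gamma:=k2^k/N.$$

Consider the stationary chain. A round leaves $\emptyset$ with probability at most $\gamma$, and it adds at most $\gamma$ elements outside $S$ in expectation. Call a round *special* if it enters $\emptyset$ from another state or deletes an element outside $S$. By stationarity, a round is special with probability at most $2\gamma$.

Suppose that the outcome is nonempty and all participants in the next $k$ rounds have bliss point $\emptyset$. Each of these rounds deletes an element, until the outcome is empty. Since $|S|<k$, one of them is special. Thus $(1-\pi(\emptyset))\eta^{2k}\le2k\gamma$.

We have $\mathsf{SC}(\emptyset)=(1-\eta)k$ and $\mathsf{SC}(S)\le j+\eta k$. The distortion is at least
$$\big(1-2k\gamma\eta^{-2k}\big)\frac{(1-\eta)k}{j+\eta k}.$$
Choose $k$ large, then $\eta$ small, and then $N$ large. Lemma 1.2 with $o=S$ gives the unanchored bound. ∎

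For the upper bounds, fix an optimum $o$. Let $X\sim\pi$ and $U\sim G$ be independent. Let $W=X\triangle o$ be the set of wrong coordinates, and let $B=X\triangle\widetilde U$ be the set of requested edits. Define
$$\alpha=\mathbb E|(U\triangle o)\cap W|,\qquad \beta=\mathbb E|(U\triangle o)\setminus W|=\mathbb E|(U\triangle X)\setminus W|.$$
Then $\alpha+\beta=\mathsf{SC}(o)$.

**Lemma 3.4.** *Every anchoring rule satisfies $\big(\mathbb E|B\cap W|\big)^2\le\alpha\,\mathbb E|B\setminus W|$.*

*Proof.* Let $q_h=\Pr(h\in U\triangle o)$, $y_h=\Pr(h\in W)$, and $p_h=\Pr(h\in B\mid X)$. Given $X$, coordinate $h$ flips with probability $p_h^2$. Stationarity gives
$$\mathbb E[p_h^2\mathbf 1_{h\in W}]=\mathbb E[p_h^2\mathbf 1_{h\notin W}].$$
When $h\notin W$, we have $p_h\le q_h$. By Cauchy–Schwarz,
$$\big(\mathbb E[p_h\mathbf 1_{h\in W}]\big)^2\le y_h\,\mathbb E[p_h^2\mathbf 1_{h\in W}]\le y_hq_h\,\mathbb E[p_h\mathbf 1_{h\notin W}].$$
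Take square roots, sum over $h$, and apply Cauchy–Schwarz again, using $\sum_hy_hq_h=\alpha$. ∎

**Proof of Theorem 3.2.** Since $B\subseteq U\triangle X$, we have $\mathbb E|B\setminus W|\le\beta$. Equation (1) and Lemma 3.4 give
$$\tau\,\mathbb E\,\mathsf{SC}(X)\le\mathbb E|B|\le\beta+\sqrt{\alpha\beta}\le\rho(\alpha+\beta).$$
The last step is the AM–GM inequality $\sqrt{\alpha\beta}\le\rho\alpha+(\rho-1)\beta$, which holds because $4\rho(\rho-1)=1$. ∎

## 4 Neutral rules

Randomization reduces the loss from order $1/\tau$ to order $1/\sqrt\tau$. For neutral rules, this exponent is optimal.

**Theorem 4.1.** *For every sufficiently small $\tau$, there are a finite median graph and a population with three bliss points on which every neutral rule has distortion at least $\frac1{160}\tau^{-1/2}\log^{-1/4}(1/\tau)$.*

**Theorem 4.2.** *For every $0\le\lambda<1$, every finite median graph has a neutral anchoring rule with distortion at most $1+\frac1{2\sqrt\tau}$ for all populations.*

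**Proof of Theorem 4.1.** Put $q=8\tau^{1/2}\log^{1/4}(1/\tau)$ and $\theta=q^2/16$. Take $Q_k$ with one tail of length $L=\lceil k/\tau\rceil$ at $\emptyset$, where $k$ is large in terms of $\tau$.

Place guards of mass $q$ at depth $k$, distant guards of mass $q\tau$ at depth $L$, and the remaining ordinary participants at $[k]$. Then $\mathsf{SC}([k])\le5qk$. Let $y(x)=|x|/k$ on the cube and $y(x)=0$ on the tail.

Permutations of $[k]$ are automorphisms that fix all three bliss points. By neutrality, given their number, the cube edits that a participant requests form a uniformly random subset of those she wants. Given both numbers, the overlap for two participants at the same bliss point is hypergeometric, so its variance is at most its mean.

By Chebyshev's inequality, the following statements hold in each round with probability $1-o(1)$ as $k\to\infty$, uniformly over states and neutral rules.

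1. *The round increases $y$ by at most $2\tau^2$.* Only an ordinary pair can increase $y$. If $k'\ge1$ cube coordinates are missing, each participant requests at most $\tau k'+1$ of them. The mean overlap is at most $(\tau k'+1)^2/k'\le\tau^2k+3$.
2. *If $y\le2\theta$, two guards either make $y=0$ or decrease $y$ by at least $\tau^2/(4\theta)$.* Their budgets are at least $\tau k-1$. Unless both stances reach $\emptyset$ or the tail, each guard requests at least $\tau k-1$ deletions. The mean overlap is then at least $(\tau k-1)^2/(2\theta k)$.
3. *Two distant guards make $y=0$.* Their budgets are at least $k$.

Let $w=\lfloor\theta/(2\tau^2)\rfloor$. Consider $w$ consecutive rounds that satisfy these statements and contain at least $q^2w/2$ pairs of guards. If $y\le\theta$ at the start, then $y\le2\theta$ throughout. Moreover, $y\le\theta$ at the end. This is immediate if $y$ reaches zero, and otherwise the net change is at most
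$$2\tau^2w-\frac{q^2w}2\cdot\frac{\tau^2}{4\theta}=0.$$

Run the stationary chain for $T=\lceil\tau^{-4}\rceil$ rounds. A pair of distant guards appears except with probability at most $e^{-Tq^2\tau^2}\le e^{-1/\tau}$. For small $\tau$, we have $w\ge q^2/(64\tau^2)$. By Chernoff's bound, the probability that some window of $w$ rounds has too few guard pairs is at most $Te^{-q^2w/8}\le T\tau^8$.

Divide the rounds after the first pair of distant guards into such windows. For small $\tau$ and then large $k$, we obtain $y(O_T)\le2\theta$ with probability at least $\frac12$. The stationary cost is at least $\frac12(1-2q)(1-2\theta)k\ge k/4$. The distortion is therefore at least $1/(20q)$. ∎

**Proof of Theorem 4.2.** Fix $x$ and $u$. Let $\mathcal L$ be the family of sets $x\triangle v$, where $v$ lies on a shortest path from $x$ to $u$. Taking medians with $x$ and with $u$ shows that $\mathcal L$ is closed under intersection and union.

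We use Birkhoff's representation [Bir37]. For $h\in x\triangle u$, let $D_h$ be the smallest member of $\mathcal L$ containing $h$, and write $h'\preceq h$ if $h'\in D_h$. This relation is antisymmetric because a shortest path makes one edit at a time, so it is a partial order. Each member of $\mathcal L$ is down-closed. Conversely, each down-closed set is a union of sets $D_h$ and belongs to $\mathcal L$.

The rule has three steps.

1. Round $\tau d(x,u)$ randomly to an adjacent integer $b$, preserving its mean.
2. Choose a uniformly random $b$-element set $B\subseteq x\triangle u$.
3. While there is a pair $h'\prec h$ with $h\in B$ and $h'\notin B$, choose such a pair uniformly and replace $h$ by $h'$.

The replacements move downward, so they terminate. The final set is down-closed and defines a stance satisfying (1). The sets $D_h$ are the join-irreducible members of $\mathcal L$. Hence the construction depends only on the graph and the pair $(u,x)$, and the rule is neutral.

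The set $D=(x\triangle u)\cap(x\triangle o)=x\triangle\operatorname{Med}(x,u,o)$ is down-closed. No replacement decreases $|B\cap D|$, and its initial mean is $\tau|D|$. In the notation of Lemma 3.4,
$$\mathbb E|B\cap W|\ge\tau\,\mathbb E|(U\triangle X)\cap W|,\qquad \mathbb E|B\setminus W|\le\tau\beta.$$
That lemma now gives
$$\mathbb E\,\mathsf{SC}(X)=\beta+\mathbb E|(U\triangle X)\cap W|\le\beta+\sqrt{\alpha\beta/\tau}\le\Big(1+\frac1{2\sqrt\tau}\Big)(\alpha+\beta).\qquad ∎$$

## 5 Conclusion

On median graphs, with vertex stances formed independently, strong anchoring has an unavoidable worst-case cost. The best achievable distortion grows polynomially in $1/(1-\lambda)$, with exponent $1$ for deterministic rules and $1/2$ for neutral rules.

For unrestricted randomized rules, we only place the exponent between $1/16$ and $1/2$. That lower bound uses a graph of Ramsey size and requires $\lambda$ extremely close to $1$, so a smaller construction would be of interest. For deterministic rules, the best leading constant lies between $1$ and $\rho$. Our lower bounds do not apply to fractional stances or to participants who share fresh randomness.

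## A Omitted proof from Section 2

**Proof of Lemma 2.2.** We first bound a single evaluation, and then pass to the maximum by a dyadic decomposition.

**A fixed set $H$.** Every multilinear $g$ satisfies
$$\mathbb E\,g(Y^H)^2\le16^z\sum_P(1-\delta)^{|P|}\hat g(P)^2. \tag{4}$$
To see this, let $A$ be the $2z$ positions of the inserted ones, and group the monomials by $P\setminus A$. Different groups are orthogonal, since the $Y_i$ are independent and centered. Each group has $4^z$ terms, so Cauchy–Schwarz costs a factor $4^z$. Finally, $(1-\delta)^{|P\setminus A|}\le4^z(1-\delta)^{|P|}$. This proves (4) and the case $z=0$. Assume now that $z\ge1$.

**The decomposition.** For $H=\{h_1<\dots<h_z\}$, the $j$th inserted pair occupies positions $a_j=h_j+j-1$ and $a_j+1$. Let $\ell=\lceil\log_2(m+z)\rceil$.

For $0\le s\le\ell$, take the dyadic interval $\{i2^s+1,\dots,(i+1)2^s\}$ containing $a$, and extend it by one position to the right. Call the result $J_s(a)$, and put $J_{-1}(a)=\emptyset$. These intervals increase with $s$, with $J_0(a)=\{a,a+1\}$ and $J_\ell(a)\supseteq[m+z]$.

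For $\mathbf s\in\{0,\dots,\ell\}^z$, let $f_{\mathbf s,H}$ consist of those terms of $f$ whose set $P$ meets $J_{s_j}(a_j)$ but not $J_{s_j-1}(a_j)$, for every $j$. Each nonempty $P$ occurs for exactly one $\mathbf s$. Thus
$$f=\hat f(\emptyset)+\sum_{\mathbf s}f_{\mathbf s,H}. \tag{5}$$

**A fixed choice of scales.** Fix $\mathbf s$. Define the *type* of $H$ to be the tuple of intervals $K_j=J_{\max\{s_j-1,0\}}(a_j)$. The type determines the polynomial $f_{\mathbf s,H}$.

It also determines every entry of $Y^H$ that this polynomial uses. Indeed, a used position $a$ avoids all $K_j$ with $s_j\ge1$. If it lies in some $K_j$ with $s_j=0$, its entry is $1$. Otherwise its entry is $Y_{a-i}$, where $i$ counts the indices $j$ for which $K_j$ lies to the left of $a$.

Consequently, the random variable $f_{\mathbf s,H}(Y^H)$ depends on $H$ only through its type. We bound the maximum of its square by the sum over types.

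A set $P$ meets at most $2|P|$ extended intervals of each scale, and each allows at most two choices of $K_j$. So $P$ occurs in at most $(4|P|)^z$ types. By (4),
$$\mathbb E\max_Hf_{\mathbf s,H}(Y^H)^2\le64^z\sum_P|P|^z(1-\delta)^{|P|}\hat f(P)^2\le\Big(\frac{64z}{\delta}\Big)^z\sum_P\hat f(P)^2.$$
Equation (5) has $1+(\ell+1)^z$ terms. The triangle inequality in $L^2$ completes the proof. ∎

## B Omitted proof from Section 3

**Proof of Lemma 3.3.** The upper bound is Theorem 3.2. For the lower bound, let $q=1-1/\sqrt2$ and fix a small $\eta>0$. Use a block $A$ of $n$ coordinates, followed by a block $J$ of $\lceil3n/\tau^2\rceil$ coordinates.

A bliss point contains each element of $A$ independently with probability $q$. Independently, with probability $\eta$, the participant is *extreme* and her bliss point contains all of $J$. Otherwise she is *ordinary* and it contains none of $J$.

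Consider the stationary chain as $n\to\infty$, and let $\sigma$ be the number of elements of $J$ in the outcome. If $\sigma\ge n/\tau$, an ordinary participant requests all her edits in $A$. If $\sigma<n/\tau$, an extreme participant has budget at least $3n/\tau-n\ge n+n/\tau$. She then requests all her edits in $A$ and at least the first $n/\tau$ missing elements of $J$. In particular, $\sigma\ge n/\tau$ after any extreme pair.

**The first block.** Every round applies the unanchored update to a prefix of $A$ and leaves the rest of $A$ unchanged. Whatever the past, this prefix is all of $A$ with probability at least $\eta^2$.

Fix integers $R\le T$. Consider any fixed sequence of $T$ prefix lengths, at least $R$ of which equal $n$. Apply these updates to $O_0$ using the sampled bliss points. Given $O_0$, the resulting coordinates are independent. One update sends a coordinate's mean $\mu$ to $q^2+2q(1-q)\mu$, so each final mean is within $2^{-R}$ of
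$$y^*=\frac{q^2}{q^2+(1-q)^2}.$$

There are at most $(n+1)^T$ such sequences. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they all give density within $2^{1-R}$ of $y^*$. The actual sequence is among them with probability at least $\Pr(\operatorname{Bin}(T,\eta^2)\ge R)$.

Letting $n$, then $T$, and then $R$ tend to infinity shows that the stationary density on $A$ converges in probability to $y^*$. Hence the number $a$ of edits that a fresh participant wants in $A$ satisfies
$$a/n\longrightarrow q+(1-2q)y^*=\rho q\qquad\text{in probability.}$$

**The second block.** Put $a_0=(\rho q-\eta)n$ and $\sigma_0=(\lambda a_0-1)/\tau\le n/\tau$. Only an ordinary pair can decrease $\sigma$. An ordinary participant requests at most $\max\{0,\tau(a+\sigma)+1-a\}$ deletions in $J$. Thus the next value of $\sigma$ is at least
$$\min\{\sigma,\ \lambda(a+\sigma)-1\}.$$

Since $\lambda(a_0+\sigma_0)-1=\sigma_0$, the inequality $\sigma\ge\sigma_0$ persists as long as the sampled participants have $a\ge a_0$. It holds after every extreme pair. For each fixed $T$, its failure probability at time $T$ is therefore at most $(1-\eta^2)^T+o(1)$. By stationarity, it holds with probability $1-o(1)$.

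An ordinary participant is thus at distance at least $a_0+\sigma_0=(a_0-1)/\tau$ from the outcome with probability $1-o(1)$. Since $\mathsf{SC}(\emptyset)=qn+\eta|J|$, the lower limit of the distortion is at least
$$\frac{(1-\eta)(\rho q-\eta)}{\tau\,(q+3\eta/\tau^2)}.$$
This tends to $\rho/\tau$ as $\eta\to0$. ∎
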